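# Spectrum Estimation from Fewer Entries than Rows: the Exponents 2/3 and 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Khetan and Oh showed that the Schatten norms of a $d\times d$ positive semidefinite matrix of fixed rank can be estimated from $O(d)$ random entries. We determine how far this can be improved for correlation matrices. For an open and dense set of row distributions, the whole spectrum can be estimated from order $d^{3/4}$ random entries, and the Schatten 3- and 4-norms from order $d^{2/3}$. Such a sample misses almost every row and contains no cycle. Our main result is a matching lower bound, which holds for every rank above an absolute constant and in every neighborhood of every row distribution. Together the bounds give the local minimax rates up to constant factors. For the lower bound we construct, arbitrarily close to any distribution on a high-dimensional sphere, a curve of distributions along which the covariance spectrum changes while the law of the Gram matrix of four independent points stays exactly the same.

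## 1 Introduction

The spectrum of a data matrix is often needed before there is enough data to reconstruct the matrix. Khetan and Oh (2017) approach this problem through the Schatten norms $\|M\|_k^k=\sum_i\sigma_i(M)^k$, which they estimate by counting weighted closed walks in the graph of observed entries. For an incoherent, well-conditioned matrix of small rank $r$, they show that $O(dr^{1-2/k})$ random entries suffice.

The factor $d$ looks unavoidable. With $o(d)$ random entries, the observed graph is a forest without loops with high probability. It has no closed walk of odd length, so for odd $k$ their estimator returns zero. Yet the values on the edges of a forest carry information about a low-rank matrix. This leads to the question we study: *below one entry per row, when does a random sample begin to reveal the spectrum?*

### 1.1 Setup

Let $M=XX^\top$, where the rows $x_1,\dots,x_d$ of $X$ lie on the unit sphere $\mathbb S\subset\mathbb R^r$. Thus $M$ is a correlation matrix of rank at most $r$. It satisfies the incoherence conditions of Khetan and Oh with $\mu\le\sqrt r$. Throughout, $r$ is fixed and $d$ is large.

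Under *Erdős–Rényi sampling*, each entry $M_{ij}$ with $i\le j$ is revealed independently with probability $p$, without noise. We write $\Omega$ for the graph of revealed positions and $n=d^2p$ for the sample size.

The *row distribution* is $\nu_X=\frac1d\sum_i\delta_{x_i}$. For a probability measure $\nu$ on $\mathbb S$, put
$$\Sigma(\nu)=\int xx^\top d\nu(x),\qquad \theta_k(\nu)=\operatorname{Tr}\Sigma(\nu)^k,$$
and let $\lambda_1(\nu)\ge\dots\ge\lambda_r(\nu)$ be the eigenvalues of $\Sigma(\nu)$. Then $\sigma_i(M)=d\lambda_i(\nu_X)$ and $\|M\|_k^k=d^k\theta_k(\nu_X)$. Since $r^{1-k}\le\theta_k\le1$, additive and relative errors in $\theta_k$ are equivalent.

We give the probability measures on $\mathbb S$ the weak topology. For an open set $U$ of measures, the *local minimax risks* are
$$R_k(U)=\inf_{\hat\theta}\sup_{X:\,\nu_X\in U}\mathbb E\,|\hat\theta-\theta_k(\nu_X)|,\qquad
R_{\rm spec}(U)=\inf_{\hat\lambda}\sup_{X:\,\nu_X\in U}\mathbb E\max_{i\le r}|\hat\lambda_i-\lambda_i(\nu_X)|.$$
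The infima range over all estimators based on the revealed entries. An estimator may depend on $U$, so a small $U$ represents strong prior knowledge. Our rates are expressed through
$$\varepsilon_t=\min\Big\{1,\ \sqrt{d^{\,t-1}/n^{t}}\Big\}.$$
Here $n^t/d^{t-1}=d^{t+1}p^t$ is the order of the expected number of $t$-edge trees in $\Omega$.

### 1.2 Summary of the approach and preview of results

The norm $\|M\|_1=d$ is known, and $\|M\|_2^2$ is a sum over single entries. For all other targets we obtain the following answer, when the rank is above an absolute constant.

| Target | Sample threshold | Local minimax risk above the threshold, for $n=o(d)$ |
|---|---|---|
| Schatten 3- and 4-norms | $d^{2/3}$ | $\asymp d/n^{3/2}$ |
| Schatten $k$-norm, any $k\ge5$ | $d^{3/4}$ | $\asymp d^{3/2}/n^2$ |
| All singular values | $d^{3/4}$ | $\asymp d^{3/2}/n^2$ |

The table combines three results.

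- **An estimator based on trees** (Theorem 1). Moments of the entries in a row serve as proxies for the latent vector of that row. For an open and dense set of row distributions, this expresses the spectrum through paths with at most four edges, and $\theta_3,\theta_4$ through trees with at most three edges.

- **A lower bound on every open set** (Theorem 2). No nonempty open set of row distributions admits a better rate. So no assumption on the row distribution that is stable under small perturbations can lower either exponent.

- **A deformation that four points cannot detect** (Theorem 3). The lower bound needs two distributions in a given open set that have different spectra and produce exactly the same data on all small components of $\Omega$. We construct them one spherical harmonic at a time. The key step is an independence theorem for orthogonal invariants of degree at most four, valid in a fixed dimension for harmonics of arbitrarily high degree.

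### 1.3 Related work

**Spectra from random entries.** The guarantees of Khetan and Oh (2017) for $k\ge3$ need a sample of size at least proportional to $d$. So do the spectral methods of Keshavan et al. (2010), Saade et al. (2015) and Bordenave et al. (2020). The last of these recovers eigenvalues consistently once the average degree exceeds an explicit threshold. Cao et al. (2023) recover the row space of a tall matrix from two entries per row, in a regime where each column is observed many times. Designed samples such as principal submatrices can be much smaller, because they contain cycles (Khetan and Oh, 2017; Swartworth and Woodruff, 2024).

**Lower bounds.** For Erdős–Rényi sampling, Khetan and Oh deduce a bound of order $d^{2-4/k}$ at full rank from the sketching bound of Li et al. (2014). Their other lower bounds concern prescribed patterns. These are worst-case statements, based on specially chosen ensembles. We are not aware of an earlier lower bound for this problem that holds on every open set, or of an earlier determination of the two thresholds.

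**Methods of moments.** Our tree counts are debiased in the same way as the walk counts of Khetan and Oh. The idea that counts of acyclic subgraphs identify a nondegenerate latent variable model appears in Bickel et al. (2011). The whitening step in Algorithm 1 is standard in multi-view moment methods (Anandkumar et al., 2012).

**Distance distributions and orbit recovery.** A generic finite point configuration is determined by its distribution of distances (Boutin and Kemper, 2004). Mémoli and Needham (2018) give positive results and counterexamples for other spaces. Orbit recovery asks when low-degree invariants determine a band-limited function up to rotation (Bandeira et al., 2023; Bendory et al., 2025). We borrow from that literature the device of proceeding one frequency at a time, and use it to prove non-uniqueness.

## 2 Efficient Algorithm

Let $T$ be a tree with $t$ edges, and let each edge $uv$ carry an integer exponent $a_{uv}\ge0$. We define its density and an estimate of it by
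$$\rho_T(\nu)=\int\prod_{uv\in T}\langle y_u,y_v\rangle^{a_{uv}}\,d\nu^{\otimes(t+1)}(y),\qquad
\hat\rho_T=\frac1{d^{t+1}p^t}\sum_{\varphi}\prod_{uv\in T}M_{\varphi(u)\varphi(v)}^{a_{uv}}.\tag{1}$$
The sum is over injective maps $\varphi:V(T)\to[d]$ that send every edge into $\Omega$.

**Lemma 1.** *If $t\le4$ and $d^{1-1/t}\le n\le d$, then $\mathbb E(\hat\rho_T-\rho_T(\nu_X))^2\le C\varepsilon_t^2$ for an absolute constant $C$.*

Let $g_a(x)=\int\langle x,y\rangle^a d\nu(y)$. For $\nu=\nu_X$, the number $g_a(x_i)$ is the $a$-th moment of the entries in row $i$ of $M$. Fix $L$, write $g=(g_0,\dots,g_{L-1})^\top$, and set
$$A_j=\int g(x)\,(x^{\otimes j})^\top d\nu(x).$$
We regard $A_j$ as a linear map from symmetric $j$-tensors to $\mathbb R^L$.

**Definition.** The measure $\nu$ is *regular* if $A_1$ and $A_4$ are injective for some $L$.

**Lemma 2.** *For $r\ge2$, the regular measures form an open and dense set.*

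Consider the $L\times L$ matrices
$$P=A_1A_1^\top,\qquad P'=A_1\Sigma A_1^\top,\qquad P''=A_4A_4^\top .$$
Their $(a,a')$ entries are the densities of paths with exponents $(a,1,a')$, $(a,1,1,a')$ and $(a,4,a')$, respectively. If $A_1$ is injective, the eigenvalues of $\Sigma$ are the generalized eigenvalues of $(P',P)$ on the range of $P$.

> **Algorithm 1 (spectrum estimator).** Input: the sample, $p$, $r$, $L$.
> 1. Compute estimates $\hat P,\hat P'$ entrywise by (1).
> 2. Let $\Lambda$ and $V$ hold the top $r$ eigenvalues and eigenvectors of $\hat P$. If $\Lambda$ is not positive definite, output zeros. Otherwise put $Y=V\Lambda^{-1/2}$.
> 3. Output the eigenvalues of $Y^\top\hat P'Y$ in decreasing order, clipped to $[0,1]$.

For $n\le d$, the sample contains $O(n)$ paths with one to four edges in expectation. So for fixed $L$ the expected running time is linear in the sample size.

For $\theta_3$ and $\theta_4$ we can save one edge. The vectors $u_1=\int g\,g_2\,d\nu$ and $u_2=\int g\,g_2^2\,d\nu$ consist of densities of stars with exponents $(a,2)$ and $(a,2,2)$. Since $g_2(x)=x^\top\Sigma x$ and $x^\top x=1$,
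$$u_1=A_4\operatorname{sym}(I\otimes\Sigma),\qquad u_2=A_4\operatorname{sym}(\Sigma\otimes\Sigma),$$
where $\operatorname{sym}$ symmetrizes the four indices. For any symmetric matrix $B$,
$$3\langle\operatorname{sym}(B\otimes\Sigma),\operatorname{sym}(\Sigma\otimes\Sigma)\rangle=\operatorname{Tr}(B\Sigma)\,\theta_2+2\operatorname{Tr}(B\Sigma^3).$$
If $A_4$ is injective, then $A_4^\top(P'')^+A_4$ is the identity, where $+$ denotes the pseudoinverse. Hence
$$\theta_3=\tfrac12\big(3u_1^\top(P'')^+u_2-\theta_2\big),\qquad
\theta_4=\tfrac12\big(3u_2^\top(P'')^+u_2-\theta_2^2\big).\tag{2}$$
Every quantity on the right is built from trees with at most three edges.

## 3 Erdős–Rényi sampling

### 3.1 Performance guarantee

**Theorem 1 (Upper bound near a regular distribution).** *Every regular measure has a neighborhood $U$ and a constant $C$ such that, for all $n\le d$,*
$$R_3(U),\,R_4(U)\le C\varepsilon_3,\qquad R_{\rm spec}(U)\le C\varepsilon_4,\qquad R_k(U)\le Ck\,\varepsilon_4\quad(k\ge5).$$
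*More explicitly, let $M$ be any positive semidefinite matrix of rank $r$ with $|M_{ij}|\le1$. Suppose that the $r$-th eigenvalue of its matrix $P$ is $\gamma>0$. For $d^{3/4}\le n\le d$, Algorithm 1 satisfies*
$$\mathbb E\max_{i\le r}\Big|\hat\lambda_i-\frac{\sigma_i(M)}d\Big|\le \frac{C_0L}{\gamma}\cdot\frac{d^{3/2}}{n^2},\tag{3}$$
*where $C_0$ is an absolute constant.*

The estimators depend on $U$ only through $r$ and $L$.

Some nondegeneracy assumption is necessary. For $r\ge3$ and small $\eta>0$, let $B_\pm=I\pm\eta(\mathbf 1\mathbf 1^\top-I)$. Let $\nu_\pm$ be uniform on the columns of $B_\pm^{1/2}$ and their negatives. Then $\Sigma(\nu_\pm)=B_\pm/r$, and the two values of $\theta_3$ differ. Draw the rows independently from either measure. The entries on a forest then have independent uniform signs, independent of their absolute values, and the absolute values have the same joint law in both cases. So $o(d)$ entries do not suffice in any neighborhood of the uniform measure on $\{\pm e_1,\dots,\pm e_r\}$.

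### 3.2 Lower bound

The example shows that some row distributions are harder than Theorem 1 suggests. Our main result is that none is easier.

**Theorem 2 (Lower bound on every open set).** *There is an absolute constant $r_0$ with the following property. Let $r\ge r_0$, let $k\ge3$ be an integer, and let $U$ be any nonempty open set of probability measures on $\mathbb S$. There is $c>0$ such that, for all $d\ge1/c$ and $n\le cd$,*
$$R_k(U)\ge\begin{cases}c\,\varepsilon_3,&k\in\{3,4\},\\ c\,\varepsilon_4,&k\ge5,\end{cases}\qquad\qquad R_{\rm spec}(U)\ge c\,\varepsilon_4 .$$

The proof rests on the following construction. We write $dx$ for the uniform probability measure on $\mathbb S$.

**Theorem 3 (Undetectable deformations).** *Let $r$, $k$ and $U$ be as in Theorem 2. There is a smooth curve $f(s)$, $|s|\le s_0$, of strictly positive polynomial densities of bounded degree such that the measures $\nu_s=f(s)\,dx$ lie in $U$ and*
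$$\theta_k(\nu_s)=\theta_k(\nu_0)+s .$$
*Moreover, for independent $y_1,\dots,y_4\sim\nu_s$, the law of the following object does not depend on $s$:*

*(a) the Gram matrix of $y_1,y_2,y_3,y_4$, if $k\ge5$;*

*(b) the Gram matrix of $y_1,y_2,y_3$, if $k=4$;*

*(c) the pair $(\langle y_1,y_2\rangle,\langle y_1,y_3\rangle)$, if $k=3$.*

Counting parameters does not prove this. For large $r$, a count does show that many densities share the same four-point law. But the same count applies to five points, and the five-point law of a regular measure determines its spectrum, by Section 2.

The spectrum depends only on the harmonic component of degree two. We therefore move that component first, and show that each higher component can compensate. The obstacle is that the invariants of degree four satisfy many algebraic relations: some of them form large Gram matrices of vectors in small spaces. We preserve these invariants by letting the vectors rotate rigidly, and prove that all remaining constraints are independent. The proofs are in Appendices A.3–A.5.

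## 4 Graph sampling

In the graph sampling model of Khetan and Oh, $\Omega$ is a fixed pattern graph whose vertices are relabeled uniformly at random. Theorem 3 identifies the smallest component size that reveals the spectrum.

**Corollary 1.** *(a) Let $r\ge r_0$ and $k\ge5$, and let $U$ be nonempty and open. If every component of the pattern has at most four vertices, then $R_k(U)$ and $R_{\rm spec}(U)$ stay bounded away from zero as $d\to\infty$.*

*(b) If the pattern contains $m$ vertex-disjoint paths on five vertices, then $R_{\rm spec}(U)=O(m^{-1/2})$ for a small enough neighborhood $U$ of any regular measure.*

Thus $\lfloor d/4\rfloor$ disjoint, fully observed $4\times4$ principal submatrices do not give a consistent estimate, while any growing number of five-vertex paths does.

## 5 Discussion

**Small ranks.** The constant $r_0$ in our proof is very large, and we have not tried to optimize it. Some restriction on the rank is needed. For $r\le4$, the numbers $\theta_1,\dots,\theta_4$ determine the spectrum, so (2) gives consistency near a regular measure once $n\gg d^{2/3}$. We do not know the smallest rank for which the exponent $3/4$ is necessary on every open set.

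**Dependence on the distribution.** Our constants depend on $r$ and $U$, and we make no claim for growing rank. The parameter $\gamma$ in (3) measures how well the rows can be told apart by the distributions of their entries. It vanishes for centrally symmetric row distributions, including the uniform one.

**General diagonals.** The bound (3) and the proof of Lemma 2 also apply to row distributions on the unit ball. Theorem 2 then shows that the dependence of (3) on $d$ and $n$ cannot be improved in this larger class. Whether the lower bound holds on every open set of measures on the ball remains open.

## Appendix A Proofs

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** The expectation of $\hat\rho_T$ differs from $\rho_T(\nu_X)$ only by the non-injective maps. The bias is therefore at most $10/d$, while $\varepsilon_t^2\ge1/d$.

Terms of (1) whose embeddings share no edge are independent. Two embeddings that share $j\ge1$ edges share at least $j+1$ vertices. There are $O(d^{2t+1-j})$ such pairs, each with covariance at most $p^{2t-j}$ in absolute value. Since $dp\le1$,
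$$\operatorname{Var}\hat\rho_T\le C\sum_{j=1}^t\frac1{d\,(dp)^j}\le\frac{4C}{d\,(dp)^t}=4C\varepsilon_t^2.\qquad\blacksquare$$

**Lemma 2.** For fixed $L$, the maps $A_j$ depend continuously on $\nu$. This gives openness.

For density, consider measures $\nu=\sum_{i\le m}\pi_i\delta_{y_i}$ with $m\ge3$ and $\pi_i>0$ that have two properties:

- the numbers $\langle y_i,y_j\rangle$, $i<j$, differ from one another and from every $\langle y_l,y_l\rangle$;
- no nonzero form of degree one or four vanishes on all the atoms.

Generic configurations of sufficiently many points have both properties, so these measures are dense.

For $i\ne j$, let $h_{ij}$ be a polynomial that equals one at $\langle y_i,y_j\rangle$ and zero at all other inner products of atoms. Take $L$ larger than the degrees of all the $h_{ij}$. If a form $F$ lies in the kernel of $A_1$ or $A_4$, then
$$0=\iint F(x)\,h_{ij}(\langle x,y\rangle)\,d\nu(x)\,d\nu(y)=\pi_i\pi_j\big(F(y_i)+F(y_j)\big)\qquad(i\neq j).$$
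Since $m\ge3$, the form vanishes on every atom, and so $F=0$. $\blacksquare$

### A.2 Proof of Theorem 1

Let $\eta=\max\{\|\hat P-P\|,\|\hat P'-P'\|\}$, in operator norm. Lemma 1 uses only $|M_{ij}|\le1$, and it gives $\mathbb E\eta\le CL\varepsilon_4$.

Suppose that $\eta<\gamma/4$. Then $\|Y\|^2\le2/\gamma$ and $Y^\top\hat PY=I$. The square matrix $Z=Y^\top A_1$ therefore satisfies
$$\|Z^\top Z-I\|=\|ZZ^\top-I\|\le2\eta/\gamma,\qquad\|Y^\top\hat P'Y-Z\Sigma Z^\top\|\le2\eta/\gamma .$$
The matrix $Z\Sigma Z^\top$ has the same eigenvalues as $\Sigma^{1/2}Z^\top Z\Sigma^{1/2}$, and $\|\Sigma\|\le1$. Weyl's inequality gives
$$\max_i|\hat\lambda_i-\lambda_i|\le4\eta/\gamma .\tag{4}$$
If $\eta\ge\gamma/4$, then (4) holds because the output lies in $[0,1]$. This proves (3).

Near a regular measure, $\gamma$ is bounded below. The bound on $R_{\rm spec}$ follows, since it is trivial for $n<d^{3/4}$. The bound on $R_k$ follows because $\sum_i\lambda_i^k$ is $kr$-Lipschitz on $[0,1]^r$ in the maximum norm.

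For $k\in\{3,4\}$, substitute the estimates (1) into (2). Invert $\hat P''$ only on its top $\binom{r+3}4$ eigenvectors, and clip the result to $[0,1]$. At a regular measure, $P''$ has exactly $\binom{r+3}4$ positive eigenvalues. So this rule is a Lipschitz function of the estimated densities near their values at that measure. On a small enough $U$, its error is at most a constant times the largest error in the densities; when the latter is not small, this follows from clipping. Lemma 1 with $t\le3$ completes the proof. $\blacksquare$

### A.3 Independence of invariants

Let $G=O(r)$. Let $\mathcal H_\ell$ be the space of real harmonic homogeneous polynomials of degree $\ell$, and put $\mathcal V_\ell=\mathcal H_1\oplus\dots\oplus\mathcal H_\ell$. We identify $f=(f_1,\dots,f_\ell)\in\mathcal V_\ell$ with the function $\sum_{j=0}^\ell f_j$ on $\mathbb S$, where always $f_0=1$.

A *$q$-graph* is a loopless multigraph $\Gamma$ on $\{1,\dots,q\}$, with edge multiplicities $m_{uv}$. Isolated vertices are allowed. Its *height* is its maximum degree. For $\phi_u\in\mathcal H_{\deg u}$, define the number
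$$I_\Gamma(\phi_1,\dots,\phi_q)=\prod_{u<v}(\nabla_{y_u}\!\cdot\nabla_{y_v})^{m_{uv}}\ \phi_1(y_1)\cdots\phi_q(y_q),$$
and put $I_\Gamma(f)=I_\Gamma(f_{\deg1},\dots,f_{\deg q})$. We use three classical facts (Weyl, 1939; Dai and Xu, 2013).

- **(F1)** Every $G$-invariant multilinear form on $\mathcal H_{j_1}\times\dots\times\mathcal H_{j_q}$ is a linear combination of the $I_\Gamma$ with degree sequence $(j_1,\dots,j_q)$. This is the first fundamental theorem for $O(r)$; contractions with a loop vanish on harmonic polynomials. By polarization, every invariant polynomial of degree at most $q$ on $\mathcal V_\ell$ is a linear combination of the $I_\Gamma(f)$ for $q$-graphs of height at most $\ell$.
- **(F2)** Each $\mathcal H_\ell$ is irreducible. Every irreducible real representation of $O(r)$ remains irreducible over $\mathbb C$.
- **(F3)** (Funk–Hecke.) For bounded measurable $h$, there are numbers $\hat h_j$ such that $\int h(\langle x,y\rangle)\phi(y)\,dy=\hat h_j\phi(x)$ for all $\phi\in\mathcal H_j$ and $x\in\mathbb S$.

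The next lemma fixes $r_0$. Put $w=\lfloor r/12\rfloor-1$.

**Lemma 3.** *There is an absolute constant $r_0\ge 900$ such that, for all $r\ge r_0$ and $\ell\ge3$, some integer $b\ge1$ has the following properties. With $\beta=4(b-1)$, $K=(\ell+1)^6$ and $N=\binom{2r+\beta}{\beta}$,*
$$\text{(i) }\binom{w+b-1}{b}\ge K,\qquad\text{(ii) }(\beta+1)b\le\ell/3,\qquad\text{(iii) }\dim\mathcal H_\ell\ge N^2(K+1).$$

*Proof.* Take the least $b\ge1$ that satisfies (i). If $b=1$, then $\beta=0$, $N=1$ and $K\le w$. So (ii) holds, and (iii) follows from $\dim\mathcal H_\ell\ge r$.

If $b\ge2$, then $J=\binom{w+b-2}{b-1}$ satisfies $w\le J<K$. Hence $\ell$ is as large as we wish when $r_0$ is large. For $w\ge25$ we have $J\ge b^{24}/24!$, so $b\le24(\ell+1)^{1/4}$. This gives (ii) for large $\ell$.

The number $J$ counts monomials of degree at most $b-1$ in $w-1$ variables. The number $N$ counts monomials of degree at most $4(b-1)$ in $2r\le25(w-1)$ variables. Divide these variables into 25 groups, and divide the part of a monomial in each group into four factors of degree at most $b-1$. This shows that $N\le J^{100}$, so $N^2(K+1)\le(\ell+1)^{1212}$. For $r\ge1215$,
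$$\dim\mathcal H_\ell\ge\binom{\ell+r-2}{r-2}\ge\frac{(\ell+1)^{1213}}{1213!},$$
which gives (iii) for large $\ell$. $\blacksquare$

Fix $r\ge r_0$, $\ell\ge3$ and $q\in\{3,4\}$, and take $b,\beta,K,N$ from Lemma 3. From each isomorphism class of $q$-graphs of height exactly $\ell$, choose one representative with $\deg1=\ell$ and $m_{12}\ge\ell/3$. There are at most $K$ representatives.

A representative with $q=4$ is *split* if at most $\beta$ edges join $\{1,2\}$ to $\{3,4\}$. All other representatives, including all those with $q=3$, are *linked*.

Call a pair $uv$ *heavy* if $m_{uv}\ge b$. The pair $12$ is heavy by (ii). In a linked 4-graph, one of the pairs $13,14,23,24$ is heavy as well. Hence:

$(\ast)$ *In a linked graph, heavy pairs connect a set of at least $q-1$ vertices that contains vertex 1.*

For homogeneous polynomials of equal degree, let $[\phi,\psi]=\phi(\partial)\psi$. This pairing is symmetric, bilinear and $G$-invariant. For $q=4$, let $\mathcal Q$ be the span of the quadratic forms
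$$f\mapsto\big[\partial^\alpha f_\ell,\ \partial^{\alpha'}f_{\ell-|\alpha|+|\alpha'|}\big],\qquad\alpha,\alpha'\in\mathbb Z_{\ge0}^r,\quad|\alpha'|\le|\alpha|,\quad|\alpha|+|\alpha'|\le\beta .$$
The second subscript is positive, because $\beta<\ell$. The space $\mathcal Q$ is $G$-stable and has dimension at most $N$. For $q=3$, put $\mathcal Q=\{0\}$.

**Lemma 4 (Independence).** *Consider the polynomials $I_\Gamma(f)$ for linked $\Gamma$, together with a basis of $\mathcal Q$. Their differentials with respect to $f_\ell$ are linearly independent for all $f$ outside a proper algebraic subset of $\mathcal V_\ell$.*

*Proof.* We must show that some maximal minor of a polynomial matrix is not identically zero. It suffices to find one complex point of independence, so we complexify all spaces.

*Step 1: monomials that encode graphs.* For each pair $u<v$ in $\{1,2,3,4\}$ and each $i\in\{0,\dots,w\}$, reserve two coordinates $x',x''$ of $\mathbb R^r$. This uses $12(w+1)\le r$ coordinates. Introduce the *conjugate variables*
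$$z_i^{uv}=(x'+\mathrm ix'')/\sqrt2,\qquad z_i^{vu}=(x'-\mathrm ix'')/\sqrt2 .$$
In these variables, the operator $\nabla_y\cdot\nabla_{y'}$ pairs the derivative in each variable with the derivative in its conjugate. This has two consequences for monomials in the $z$'s.

- A monomial that contains no conjugate pair is harmonic.
- On such monomials, $I_\Gamma(\psi_1,\dots,\psi_q)\ge0$. It is positive exactly when their factors can be matched in conjugate pairs, with $m_{uv}$ pairs between $\psi_u$ and $\psi_v$ for all $u<v$.

By (i), we can give the linked graphs distinct *tags* $\tau(\Gamma)\in\mathbb Z_{\ge0}^w$, each with coordinate sum $b$. For a linked $\Gamma$, let $e^{uv}=e^{vu}\in\mathbb Z_{\ge0}^{\{0,\dots,w\}}$ be the vector with coordinate sum $m_{uv}$ and
$$(e^{uv}_1,\dots,e^{uv}_w)=\begin{cases}(\beta+1)\tau(\Gamma)&\text{if }\{u,v\}=\{1,2\},\\ \tau(\Gamma)&\text{if $uv$ is any other heavy pair},\\ 0&\text{otherwise.}\end{cases}$$
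This is possible by (ii). Define
$$\phi_{\Gamma,u}=\prod_{v\ne u}\prod_{i=0}^w(z_i^{uv})^{e_i^{uv}}\in\mathcal H_{\deg u}.$$
For $1\le j\le\ell$, let $f^\circ_j$ be the sum of all $\phi_{\Gamma,u}$ of degree $j$ with $\Gamma$ linked and $u\ne1$. Let $D_\Gamma$ denote the derivative with respect to $f_\ell$ in the direction $\phi_{\Gamma,1}$.

*Step 2: the matrix $\big(D_\Gamma I_{\Gamma'}(f^\circ)\big)$, indexed by linked graphs, is diagonal and invertible.* By multilinearity, $D_\Gamma I_{\Gamma'}(f^\circ)$ is a sum of nonnegative terms. Each term evaluates $I_{\Gamma'}$ on a list of $q$ monomials in some order. One member of the list is $\phi_{\Gamma,1}$. Each other member is either $1$ or some $\phi_{\Gamma'',u}$ with $u\ne1$. For $\Gamma'=\Gamma$, the list $(\phi_{\Gamma,u})_{u\le q}$ gives a positive term.

Conversely, consider a positive term. Its list is *balanced*: in the product of its members, every variable has the same exponent as its conjugate. We claim that if $\phi_{\Gamma,u}$ is on the list and $uv$ is heavy in $\Gamma$, then $\phi_{\Gamma,v}$ is on the list.

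The degree of a member in $z_1^{uv},\dots,z_w^{uv}$ is either zero or a fixed number, $b$ or $(\beta+1)b$, that depends only on $\{u,v\}$. By balance, as many members contain these variables as contain their conjugates. This common number is one. If $1\in\{u,v\}$, the reason is that only one member uses variables with first superscript $1$. Otherwise, the two sets of members are disjoint subsets of the at most three members other than $\phi_{\Gamma,1}$. The unique member containing the conjugates must then carry the tag $\tau(\Gamma)$, so it is $\phi_{\Gamma,v}$. This proves the claim.

By $(\ast)$, at least $q-1$ of the monomials $\phi_{\Gamma,u}$ are on the list. The remaining member contains no conjugate pair, so balance determines it, and it is the remaining $\phi_{\Gamma,u}$. Every conjugate matching of this list has $m_{uv}(\Gamma)$ pairs between $\phi_{\Gamma,u}$ and $\phi_{\Gamma,v}$. So $\Gamma'$ is isomorphic to $\Gamma$, and hence equal to it.

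This proves the lemma for $q=3$. From now on, $q=4$.

*Step 3: $D_\Gamma Q(f^\circ)=0$ for all $Q\in\mathcal Q$ and all linked $\Gamma$.* Define the *charge* of a monomial as the integer vector with entries $\deg_{z_i^{uv}}-\deg_{z_i^{vu}}$, indexed by $u<v$ and $i$. One derivative changes the charge of a term by at most one in the 1-norm. Two monomials have zero pairing unless their charges sum to zero. So it suffices to show that the charge of $\phi_{\Gamma,1}\phi_{\Gamma',v}$ has 1-norm greater than $\beta$ whenever $\Gamma'$ is linked and $v\ne1$. There are three cases.

- If $v\ne2$, the pair $12$ contributes $m_{12}(\Gamma)\ge\ell/3>\beta$.
- If $v=2$ and $\Gamma'\ne\Gamma$, the pair $12$ contributes at least $(\beta+1)\|\tau(\Gamma)-\tau(\Gamma')\|_1>\beta$.
- If $v=2$ and $\Gamma'=\Gamma$, the norm is $m_{13}+m_{14}+m_{23}+m_{24}$, which exceeds $\beta$ because $\Gamma$ is linked.

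*Step 4: adding the quadratic forms.* For $Q\in\mathcal Q$, let $\Lambda_Q:\mathcal V_\ell\to\mathcal H_\ell^*$ be the linear map that sends $f$ to the differential of $Q$ at $f$ with respect to $f_\ell$. If $Q\ne0$, then $\Lambda_Q\ne0$, because $Q$ vanishes when $f_\ell=0$.

The span of the $G$-translates of $Q$ has a basis of at most $N$ translates. Their maps all have the same rank as $\Lambda_Q$. The sum of their images is a nonzero $G$-stable subspace of $\mathcal H_\ell^*$, so by (F2) it is the whole space. By (iii),
$$\operatorname{rank}\Lambda_Q\ge\dim\mathcal H_\ell/N\ge NK+N\qquad\text{for every }Q\neq0 .$$

Let $E\subset\mathcal V_\ell$ be the linear subspace on which $D_\Gamma Q$ vanishes for all linked $\Gamma$ and all $Q\in\mathcal Q$. It has codimension at most $NK$, and it contains $f^\circ$ by Step 3. For $Q\neq0$, the restriction of $\Lambda_Q$ to $E$ has rank at least $N$. Therefore the variety
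$$\{([Q],f)\in\mathbb P(\mathcal Q)\times E:\ \Lambda_Qf=0\}$$
has dimension at most $(N-1)+(\dim E-N)<\dim E$. It follows that at a generic $f\in E$, the differentials of a basis of $\mathcal Q$ are independent. At a generic $f\in E$, the matrix $(D_\Gamma I_{\Gamma'}(f))$ is also invertible, since it is invertible at $f^\circ$.

Take $f\in E$ with both properties, and consider a linear relation among all the differentials. Evaluating it in the directions $\phi_{\Gamma,1}$ shows that the coefficients of the $I_{\Gamma'}$ vanish. The remaining coefficients then vanish too. $\blacksquare$

### A.4 Extending a deformation by one harmonic

**Lemma 5.** *Let $\ell\ge3$, and let $f\in\mathcal V_\ell$ be a point of independence in Lemma 4 for $q=4$. Let $(f_j(s))_{j<\ell}$ be a smooth curve with $f_j(0)=f_j$, along which $I_\Gamma$ is constant for every 4-graph of height less than $\ell$. Then there is a smooth curve $f_\ell(s)$, defined for small $s$ and with $f_\ell(0)=f_\ell$, such that $I_\Gamma(f(s))$ is constant for every 4-graph of height at most $\ell$.*

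*Proof.* Let $\mathcal O$ be the space of polynomials of degree at most two on $\mathcal V_{\ell-1}$. Decompose $\mathcal O$ and $\mathcal Q$ into irreducible representations of $G$. Fix one orthogonal model $W$ of each isomorphism type that occurs. A summand of type $W$ has a basis consisting of the coordinates of an equivariant polynomial map into $W$. Denote these maps by $\Phi_{W,i}$ for the summands of $\mathcal O$, and by $\Psi_{W,j}$ for those of $\mathcal Q$.

Each $\langle\Phi_{W,i},\Phi_{W,i'}\rangle$ is an invariant polynomial of degree at most four on $\mathcal V_{\ell-1}$. By (F1), it is constant along the given curve. Hence there are orthogonal maps $O_W(s)$ of $W$, smooth in $s$ and with $O_W(0)=I$, such that
$$\Phi_{W,i}(f(s))=O_W(s)\,\Phi_{W,i}(f(0))\qquad\text{for all }i.\tag{5}$$
To see this, choose fixed linear combinations of the $\Phi_{W,i}$ that form an orthonormal basis of their span at $s=0$. Since the Gram matrix is constant, they do so for all $s$, and each $\Phi_{W,i}$ has constant coordinates in this basis. Complete the basis smoothly by the Gram–Schmidt process.

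We now impose the following equations on $f_\ell(s)$:
$$I_\Gamma(f(s))=I_\Gamma(f(0))\quad(\Gamma\text{ linked}),\qquad\Psi_{W,j}(f(s))=O_W(s)\,\Psi_{W,j}(f(0))\quad(\text{all }W,j).\tag{6}$$
They hold at $s=0$. The coordinates of the $\Psi_{W,j}$ form a basis of $\mathcal Q$, so by Lemma 4 the derivative of the system with respect to $f_\ell$ is surjective. The implicit function theorem gives a smooth solution for small $s$.

It remains to treat a split graph $\Gamma$. Expand in coordinates the at most $\beta$ operators $\nabla_{y_u}\cdot\nabla_{y_v}$ that join $\{1,2\}$ to $\{3,4\}$. This writes $I_\Gamma(f)$ as a linear combination of products of two factors of the form $[\partial^\alpha f_j,\partial^{\alpha'}f_{j'}]$, with $|\alpha|+|\alpha'|\le\beta$. Such a factor lies in $\mathcal Q$ if $\max(j,j')=\ell$, and in $\mathcal O$ otherwise.

Express the factors through the coordinates of the maps $\Phi_{W,i}$ and $\Psi_{W,j}$, and average the resulting identity over $G$. The polynomial $I_\Gamma$ is unchanged. By (F2) and Schur orthogonality, the other side becomes a linear combination of inner products of two of these maps with the same target $W$. By (5) and (6), both maps are moved by the same $O_W(s)$. So each inner product is constant in $s$. $\blacksquare$

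### A.5 Proof of Theorem 3

**The starting point.** Measures with strictly positive polynomial densities are weakly dense. So for some $\ell_*\ge4$, the open set of $f\in\mathcal V_{\ell_*}$ with $f>0$ and $f\,dx\in U$ is nonempty. Write $f_1=\langle\xi,x\rangle$ and $f_2=x^\top Bx$, with $B$ symmetric and traceless. Orthogonality of spherical harmonics and the fourth moments of the sphere give
$$\Sigma=\Sigma(f\,dx)=\frac Ir+\frac{2B}{r(r+2)}.$$
Choose $f$ in this open set so that three generic conditions hold:

- $(f_1,\dots,f_\ell)$ is a point of independence in Lemma 4 for $q\in\{3,4\}$ and all $3\le\ell\le\ell_*$;
- the eigenvalues $\lambda_i$ of $\Sigma$ are distinct (they are positive because $f>0$);
- all coordinates $\xi_i$ of $\xi$ in an eigenbasis of $\Sigma$ are nonzero.

For small $s$, the curves constructed below remain positive and in $U$.

**Degrees one and two.** Keep the eigenbasis fixed. A generalized Vandermonde matrix with distinct positive nodes has full rank. So the power sums $\theta_j=\sum_i\lambda_i^j$, for $j\in\{1,2,3,4\}\cup\{k\}$, have independent differentials. We can therefore move the $\lambda_i$ smoothly so that $\theta_k$ increases by $s$ and the other listed power sums are constant. Since $\theta_1=1$ is preserved, this defines $f_2(s)\in\mathcal H_2$.

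Next we keep $\xi^\top\Sigma^j\xi=\sum_i\xi_i^2\lambda_i^j$ constant for $j=0,1,2$. This is an invertible linear system for $\xi_1^2,\xi_2^2,\xi_3^2$, and its solution stays positive for small $s$. It defines $f_1(s)$.

A graph of height at most two is a disjoint union of paths and cycles, where a double edge counts as a cycle. On $q$ vertices, its invariant is thus a polynomial in the $\xi^\top\Sigma^j\xi$ with $j\le q-2$ and the $\theta_j$ with $j\le q$. The higher components, which we choose next, do not affect $\Sigma$.

**(a)** Let $k\ge5$. All invariants of 4-graphs of height at most two are constant. Apply Lemma 5 for $\ell=3,\dots,\ell_*$ in turn. Then $I_\Gamma(f(s))$ is constant for every 4-graph of height at most $\ell_*$. For any bounded measurable $F$, the integral
$$\int F\big((\langle y_u,y_v\rangle)_{u,v\le4}\big)\prod_{u=1}^4f(y_u)\,dy_u$$
is an invariant polynomial of degree at most four in $f$. By (F1), it is constant along the curve.

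**(b)** For $q=3$, every representative is linked. So Lemma 4 and the implicit function theorem, applied for $\ell=3,\dots,\ell_*$ in turn, let us prescribe $I_\Gamma(f(s))$ for every isomorphism class of 3-graphs of height between $3$ and $\ell_*$. Any smooth functions with the correct values at $s=0$ can be prescribed.

For $k=4$, keep all of them constant. The invariants of 3-graphs of height at most two do not involve $\theta_4$, so they are constant too. We conclude as in (a).

**(c)** Let $k=3$, and put $S_{ijl}=\int f_if_jf_l\,dx$ for $0\le i,j,l\le\ell_*$. At most one 3-graph $\Gamma$ has degree sequence $(i,j,l)$. By (F1), $S_{ijl}$ is a fixed multiple of $I_\Gamma(f)$ if this graph exists, and is zero otherwise. The multiple is nonzero: the product of the three harmonic monomials $\prod_{v\ne u}(z_0^{uv})^{m_{uv}}$ is $\prod_{u<v}|z_0^{uv}|^{2m_{uv}}$, which has positive integral.

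Among the $S_{ijl}$ with all indices at most two, only $S_{222}$ changes along the curve, say by $\delta(s)$. The sequences $(2,2,4)$, $(2,4,4)$ and $(4,4,4)$ are all degree sequences of 3-graphs. As in (b), we can therefore arrange that
$$S_{ijl}(s)=S_{ijl}(0)+\delta(s)\,\chi_i\chi_j\chi_l\qquad\text{for all }i,j,l,$$
where $\chi_2=1$, $\chi_4=-1$ and all other $\chi_i$ are zero. Then $\sum_lS_{ijl}(s)$ is constant for all $i,j$. By (F3), for bounded measurable $h,h'$,
$$\mathbb E\big[h(\langle y_1,y_2\rangle)\,h'(\langle y_1,y_3\rangle)\big]=\sum_{i,j}\hat h_i\hat h'_j\sum_lS_{ijl}(s),$$
which does not depend on $s$. $\blacksquare$

### A.6 Proof of Theorem 2

Let $t=3$ if $k\le4$, and $t=4$ otherwise. Take the curve $\nu_s$ from Theorem 3. Draw the rows of $X$ independently from $\nu_s$, and let $\mathbb P_s$ be the law of the observed data. Constants below may depend on $k$, $U$ and the curve. Since $f(0)$ is bounded away from zero,
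$$\mathrm{KL}(\nu_s\|\nu_0)\le\int\frac{(f(s)-f(0))^2}{f(0)}\,dx\le Cs^2 .$$

Diagonal entries equal one, so we discard the loops of $\Omega$. Given $\Omega$, the entries on different components are independent. A component with fewer than $t$ edges has at most four vertices if $t=4$, and is a path with at most two edges if $t=3$. By Theorem 3, the law of its entries does not depend on $s$. Any other component contributes at most $Cs^2$ per vertex to the divergence, by the data processing inequality.

Each vertex of such a component lies in a connected subgraph with exactly $t$ edges. That subgraph has at most $t+1$ vertices, so the expected number of these vertices is $O(d^{t+1}p^t)$. Hence
$$\mathrm{KL}(\mathbb P_s\|\mathbb P_0)\le C's^2\,n^t/d^{t-1}.$$
Put $s=c_1\varepsilon_t$, with $c_1$ a small constant. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_s,\mathbb P_0)\le1/4$.

We next pass from the two priors to the actual matrix. Let $s'\in\{0,s\}$, and draw the rows from $\nu_{s'}$. Then $\mathbb E\|\Sigma(\nu_X)-\Sigma(\nu_{s'})\|_F^2\le1/d$, which gives
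$$\mathbb E|\theta_k(\nu_X)-\theta_k(\nu_{s'})|\le k/\sqrt d .$$
The assumptions $d\ge1/c$ and $n\le cd$, with $c\le1$, imply $s\sqrt d\ge c_1/\sqrt c$. Also, $U$ contains a neighborhood of $\nu_0$ defined by finitely many continuous test functions. Choose $c_1$ small and then $c$ small. Markov's and Chebyshev's inequalities show that the event
$$\mathcal E=\{\nu_X\in U,\ \ |\theta_k(\nu_X)-\theta_k(\nu_{s'})|\le s/4\}$$
has probability at least $0.9$ under each prior.

Given an estimator $\hat\theta$, test the two priors by choosing whichever of $\theta_k(\nu_0)$ and $\theta_k(\nu_s)=\theta_k(\nu_0)+s$ is closer to $\hat\theta$. Under one of the priors, this test errs with probability at least $3/8$. If it errs and $\mathcal E$ holds, then $\nu_X\in U$ and $|\hat\theta-\theta_k(\nu_X)|\ge s/4$. This happens with probability at least $1/4$. Hence some fixed $X$ with $\nu_X\in U$ has expected error at least $s/16=c_1\varepsilon_t/16$.

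Finally, $R_5(U)\le5r\,R_{\rm spec}(U)$ by the Lipschitz bound in Appendix A.2. Decreasing $c$ completes the proof. $\blacksquare$

### A.7 Proof of Corollary 1

For (a), Theorem 3(a) gives $\mathbb P_s=\mathbb P_0$ for all small $s$. Apply the testing argument of Appendix A.6 with $s$ fixed.

For (b), each path is mapped to a uniformly random sequence of five distinct indices. The joint law of two such sequences is within $O(1/d)$ in total variation of ten independent uniform indices. So averaging over the $m$ paths estimates each entry of $P$ and $P'$ with mean squared error $O(1/m+1/d)=O(1/m)$. Use these estimates in Algorithm 1 and apply (4). $\blacksquare$
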